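\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Range}{\operatorname{Range}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of Linear Convergence for\\ Randomized Gradient Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Randomized Gradient Boosting Machine (RGBM) of Lu and Mazumder~\cite{lu2020} searches only a random subset of the weak-learners at each iteration. Their main theorem states that, for a $\sigma$-smooth and $\mu$-strongly convex loss, the expected optimality gap contracts at the rate $1-\frac{\mu}{\sigma}\Theta_{\FF}^2$, where $\Theta_{\FF}$ is the Minimal Cosine Angle. The known proof passes through a dual norm, a quotient distance on the coefficients and the minimax theorem. We give a self-contained proof that uses none of these: we project the pseudo-residual onto the span of the weak-learners and complete a square. The proof covers all four selection rules and both step-size rules, with the same constant. It also yields the best possible constant in a bound of this form, and the companion $O(1/M)$ guarantee follows in a few more lines.
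\end{abstract}

\section{Introduction}

The Gradient Boosting Machine (GBM)~\cite{friedman2001} builds an additive model one weak-learner at a time. Most of its cost lies in the search for the next weak-learner, and implementations such as XGBoost~\cite{chen2016} reduce this cost by sampling the candidates. Lu and Mazumder~\cite{lu2020} formalized this practice as RGBM. Their main result \cite[Theorem~4.1]{lu2020} is a linear rate governed by the Minimal Cosine Angle (MCA) of the weak-learners.

Their analysis takes place in the space of coefficients. The objective need not be strongly convex there, since many coefficient vectors may give the same predictions, and most of the proof goes into building a substitute for strong convexity. Our purpose is to show that no substitute is needed. The loss is strongly convex in the predictions, and MCA is defined by a minimum over prediction vectors. It is enough to apply that definition to one vector, the projected pseudo-residual. We begin by recalling the algorithm.

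\subsection{Randomized Gradient Boosting Machine}\label{sec:rgbm}

We are given $n$ samples with labels $y_1,\ldots,y_n$, and $K$ weak-learners. The predictions of the $j$-th weak-learner on the samples form the column $B_j$ of a matrix $B\in\RR^{n\times K}$. As in~\cite{lu2020}, the columns are scaled so that $\|B_j\|_2=1$, and the rank of $B$ is arbitrary. For a loss $\ell(y,f)$ with derivative $\ell'(y,f)$ in $f$, the goal is to minimize
\[
L(\beta):=\sum_{i=1}^n \ell\bigl(y_i,(B\beta)_i\bigr),\qquad \beta\in\RR^K .
\]

\noindent{\bf Algorithm (RGBM).} Set $\beta^0=0$. For $m=0,1,\ldots$ do:
\begin{enumerate}
\item[(1)] Form the pseudo-residual $r^m=-\bigl[\ell'(y_i,(B\beta^m)_i)\bigr]_{i}$.
\item[(2)] Draw a set $J_m$ of weak-learners, independently of the earlier draws.
\item[(3)] Choose $j_m\in J_m$ to minimize $\min_{s}\|r^m-sB_j\|_2^2$.
\item[(4)] Set $\beta^{m+1}=\beta^m+\rho_m e_{j_m}$. Here either $\rho_m$ minimizes $s\mapsto L(\beta^m+se_{j_m})$ (line-search), or $\rho_m=\rho\ip{r^m}{B_{j_m}}$ for a fixed $\rho$ (constant step-size).
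\end{enumerate}

Since $\min_s\|r^m-sB_j\|_2^2=\|r^m\|_2^2-\ip{r^m}{B_j}^2$, step (3) says that
\begin{equation}\label{eq:greedy}
\ip{r^m}{B_{j_m}}^2=\max_{j\in J_m}\ \ip{r^m}{B_j}^2 .
\end{equation}
As $\ip{r^m}{B_j}=-\nabla_jL(\beta^m)$, this iteration is also the Random-then-Greedy Coordinate Descent (RtGCD) of~\cite{lu2020}.

\subsection{Random Selection Rules}\label{sec:rules}

Fix a partition of the weak-learners into nonempty groups $I_1,\ldots,I_G$, and an integer $1\le t\le G$. Let $J$ be the union of $t$ distinct groups chosen uniformly at random. Each $J_m$ is a copy of $J$. This is the Type~3 rule of~\cite{lu2020}, and the other three rules are instances of it: Type~0 (which is GBM) has $G=t=1$, Type~1 has singleton groups, and Type~2 has $t=1$. We can therefore treat all four at once.

\subsection{Related Literature}

{\bf Guarantees for Randomized Boosting:} The proof in~\cite{lu2020} measures distances between coefficient vectors in a dual norm, modulo the kernel of $B$. It expresses MCA through this distance by means of the minimax theorem and a pseudo-inverse calculation. It then proves strong convexity of $L$ in this distance and minimizes the resulting lower bound. These steps are Propositions~4.1, 4.2, 4.4 and~4.5 there. Parnell et al.~\cite{parnell2020} treat Newton boosting with non-uniform sampling, and import the last two of these propositions. We know of no other proof that covers the randomized theorem in full.

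\smallskip
\noindent{\bf Deterministic Boosting and Matching Pursuit:} Our argument follows the pattern of Polyak's proof for gradient descent~\cite{polyak1963,karimi2016}. The closest earlier work is that of Grubb and Bagnell \cite[Theorem~3]{grubb2011}, who analyze boosting in the prediction space when every step makes a uniformly acute angle with the negative gradient. Zozoulenko et al.~\cite{zozoulenko2026} use a similar condition for Newton boosting. Such a condition can fail for RGBM, where all the sampled weak-learners may be orthogonal to the gradient. Locatello et al.\ \cite[Theorem~7]{locatello2017} obtain the Type~0 rate in the language of matching pursuit, and the projection of the gradient onto the span of the atoms is used in that literature, for instance in \cite[Appendix~F.2]{pedregosa2020}. We claim nothing new for Type~0.

\smallskip
\noindent{\bf Randomized Pursuit and Linear Systems:} Rates in terms of an expected squared correlation are known for pursuit along one random atom~\cite{locatello2018} and for adaptive solvers of linear systems~\cite{gower2019}. The constant in Section~\ref{sec:best} is their analogue for RGBM. Greedy selection from a random sample also appears in the Sampling Kaczmarz--Motzkin method~\cite{deloera2017}.

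\subsection{Contributions}

The tools we use are classical. Our contribution is to show that they suffice for RGBM.

\begin{enumerate}
\item We prove \cite[Theorem~4.1]{lu2020} in full without duality. The four propositions listed above are replaced by one orthogonal projection and the single line~\eqref{eq:square}. The whole proof consists of Propositions~\ref{prop:select} and~\ref{prop:step} and the chain~\eqref{eq:chain}.
\item The same proof applies to any distribution of $J$, and gives the best possible constant in place of $\Theta_{\FF}^2$. The gain can be a factor of $K$.
\item The same two propositions give the guarantee for non-strongly convex losses \cite[Theorem~4.2]{lu2020}.
\end{enumerate}

\noindent{\bf Notation:} We write $e_j$ for the $j$-th coordinate vector and $\cos(a,b)=\ip{a}{b}/(\|a\|_2\|b\|_2)$. A minimizer of $L$ is denoted by $\beta^*$, and $\Delta_m:=L(\beta^m)-L(\beta^*)$ is the optimality gap. The symbol $\EE_m$ denotes expectation over $J_m$ given $J_0,\ldots,J_{m-1}$.

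\section{Machinery: Random Selection and the Minimal Cosine Angle}

We recall the quantities in which the theorem is stated.

\begin{mydef}[\cite{lu2020}]
For $a\in\RR^K$, rank the groups so that $\|a_{I_{(1)}}\|_\infty\ge\cdots\ge\|a_{I_{(G)}}\|_\infty$, breaking ties in any fixed way. The norm and the MCA of the selection rule are
\[
\|a\|_{\FF}:=\sum_{g=1}^G\frac{\binom{G-g}{t-1}}{\binom{G}{t}}\,\|a_{I_{(g)}}\|_\infty ,
\qquad
\Theta_{\FF}:=\min_{0\ne c\in\Range(B)}\bigl\|[\cos(B_j,c)]_j\bigr\|_{\FF}\ .
\]
\end{mydef}

For Types 0, 1, 2 and 3, this is respectively the infinity norm, the ordered $\ell_1$ norm, the $\ell_{1,\infty}$ group norm and the ordered mixed norm of~\cite{lu2020}, with the weights used there. No nonzero $c\in\Range(B)$ is orthogonal to every column of $B$, so $\Theta_{\FF}>0$ by compactness of the unit sphere.

The next proposition is all that we need about the sampling. The counting argument and the passage to squares are those of~\cite{lu2020}, carried out once for all four rules.

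\begin{prop}\label{prop:select}
For every $c\in\Range(B)$,
\[
\EE\max_{j\in J}\ \ip{c}{B_j}^2\ \ge\ \|B^Tc\|_{\FF}^2\ \ge\ \Theta_{\FF}^2\|c\|_2^2\ .
\]
In particular, $\Theta_{\FF}\le 1$.
\end{prop}

\noindent{\bf Proof.} Let $a=B^Tc$. If $g$ is the smallest rank among the drawn groups, then $\max_{j\in J}|a_j|=\|a_{I_{(g)}}\|_\infty$. Exactly $\binom{G-g}{t-1}$ of the $\binom{G}{t}$ draws have smallest rank $g$. Hence $\EE\max_{j\in J}|a_j|=\|a\|_{\FF}$, and the first inequality is $\EE[X^2]\ge(\EE X)^2$. The second is the definition of $\Theta_{\FF}$, because $a_j=\|c\|_2\cos(B_j,c)$ for $c\neq0$. Finally, the left side is at most $\|c\|_2^2$, so $\Theta_{\FF}\le1$. \qed

\section{Computational Guarantees for RGBM}

\begin{mydef}\label{def:loss}
Consider the inequalities
\[
\frac{\mu}{2}h^2\ \le\ \ell(y,f+h)-\ell(y,f)-\ell'(y,f)\,h\ \le\ \frac{\sigma}{2}h^2 ,
\]
where $\mu,\sigma>0$. The loss is \emph{$\mu$-strongly convex} if the left one holds for all $y,f,h$, and \emph{$\sigma$-smooth} if the right one does. If both hold, then $\mu\le\sigma$.
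\end{mydef}

Under the hypotheses of either theorem below, $\sum_i\ell(y_i,u_i)$ is continuous in $u$ and tends to infinity with $\|u\|_2$. Thus $\beta^*$ and the line-search steps exist.

\subsection{Computational Guarantees: Strongly Convex Loss}

The following is the main theorem of Lu and Mazumder.

\begin{thm}[{\cite[Theorem~4.1]{lu2020}}]\label{thm:strong}
Suppose that $\ell$ is $\sigma$-smooth and $\mu$-strongly convex. Run RGBM (equivalently, RtGCD) with any of the four selection rules, using line-search or the constant step-size $\rho=1/\sigma$. Then for every $M\ge0$,
\begin{equation}\label{eq:rate}
\EE[\Delta_M]\le\Bigl(1-\frac{\mu}{\sigma}\Theta_{\FF}^2\Bigr)^M\Delta_0\ .
\end{equation}
\end{thm}

The pseudo-residual may lie outside $\Range(B)$, where MCA gives no information. We therefore let $c^m$ be the orthogonal projection of $r^m$ onto $\Range(B)$, so that
\begin{equation}\label{eq:proj}
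\ip{r^m}{v}=\ip{c^m}{v}\qquad\text{for all }v\in\Range(B).
\end{equation}
The algorithm never computes $c^m$, but this vector controls both the progress of a step and the remaining gap.

\begin{prop}\label{prop:step}
The following hold for every outcome of the draws.
\begin{enumerate}
\item[(1)] If $\ell$ is $\sigma$-smooth, then with line-search or with $\rho=1/\sigma$ we have
\[
2\sigma(\Delta_m-\Delta_{m+1})\ge\max_{j\in J_m}\ \ip{c^m}{B_j}^2 .
\]
\item[(2)] If $\ell$ is $\mu$-strongly convex, then $\|c^m\|_2^2\ge2\mu\Delta_m$.
\end{enumerate}
\end{prop}

\noindent{\bf Proof.} (1) Let $\alpha=\ip{r^m}{B_{j_m}}$. By \eqref{eq:greedy} and \eqref{eq:proj}, $\alpha^2$ is the maximum in the statement. Summing the smoothness inequality over the samples and using $\|B_{j_m}\|_2=1$ gives
\[
L(\beta^m+se_{j_m})\le L(\beta^m)-s\alpha+\frac{\sigma}{2}s^2 .
\]
The constant step $s=\alpha/\sigma$ thus lowers $L$ by at least $\alpha^2/(2\sigma)$, and line-search does at least as well.

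(2) Let $d=B(\beta^*-\beta^m)\in\Range(B)$. Summing the strong convexity inequality over the samples and using \eqref{eq:proj} gives
\begin{equation}\label{eq:square}
2\mu\Delta_m\ \le\ 2\mu\ip{c^m}{d}-\mu^2\|d\|_2^2\ =\ \|c^m\|_2^2-\|c^m-\mu d\|_2^2\ \le\ \|c^m\|_2^2 ,
\end{equation}
as claimed. \qed

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:strong}:} Given $J_0,\ldots,J_{m-1}$, both $c^m$ and $\Delta_m$ are fixed, and $J_m$ is distributed as $J$. Applying Proposition~\ref{prop:step}(1), Proposition~\ref{prop:select} and Proposition~\ref{prop:step}(2) in turn, we get
\begin{equation}\label{eq:chain}
2\sigma\,\EE_m[\Delta_m-\Delta_{m+1}]\ \ge\ \EE_m\max_{j\in J_m}\ \ip{c^m}{B_j}^2\ \ge\ \Theta_{\FF}^2\|c^m\|_2^2\ \ge\ 2\mu\Theta_{\FF}^2\Delta_m\ .
\end{equation}
Hence $\EE[\Delta_{m+1}]\le(1-\frac{\mu}{\sigma}\Theta_{\FF}^2)\,\EE[\Delta_m]$. The factor is nonnegative, so \eqref{eq:rate} follows by induction. \qed

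\medskip
This completes the proof of the main theorem. The next two subsections record by-products.

\subsection{Computational Guarantees: The Best Constant}\label{sec:best}

The selection rule enters \eqref{eq:chain} only through the middle inequality. In this subsection, let $J$ have any distribution on the nonempty sets of weak-learners, and let $\Lambda$ be the best constant in that inequality:
\[
\Lambda:=\min_{c\in\Range(B),\ \|c\|_2=1}\ \EE\max_{j\in J}\ \ip{c}{B_j}^2\ \in[0,1].
\]
For the rules of Section~\ref{sec:rules}, Proposition~\ref{prop:select} gives $\Lambda\ge\Theta_{\FF}^2$.

\begin{cor}\label{cor:best}
For any distribution of $J$, Theorem~\ref{thm:strong} holds with $\Lambda$ in place of $\Theta_{\FF}^2$. It fails with any larger constant that depends only on $B$ and the distribution of $J$.
\end{cor}

\noindent{\bf Proof.} For the first claim, write $\Lambda$ for $\Theta_{\FF}^2$ in \eqref{eq:chain}. For the second, take $\ell(y,f)=\frac12(y-f)^2$, so that $\mu=\sigma=1$, and let the label vector $y$ be a minimizer in the definition of $\Lambda$. Then $r^0=y$, $L(\beta^*)=0$ and $\Delta_0=\frac12$. Both step-size rules give $\Delta_1=\frac12\bigl(1-\max_{j\in J_0}\ip{y}{B_j}^2\bigr)$. Thus $\EE[\Delta_1]=(1-\Lambda)\Delta_0$, and a larger constant fails at $M=1$. \qed

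\medskip
\noindent{\bf Example} (Orthogonal Basis). Let $B$ be the $K\times K$ identity matrix, and use the Type~1 rule with $t=1$. Then $\|c\|_{\FF}=\|c\|_1/K$, so $\Theta_{\FF}^2=1/K^2$. On the other hand $\EE\max_{j\in J}c_j^2=\|c\|_2^2/K$, so $\Lambda=1/K$. Here Corollary~\ref{cor:best} gains a factor of $K$ and recovers the usual rate $1-\mu/(\sigma K)$ of randomized coordinate descent~\cite{nesterov2012}.

\subsection{Computational Guarantees: Non-Strongly Convex Loss}

We return to the rules of Section~\ref{sec:rules}. The second guarantee of~\cite{lu2020} is stated through the dual norm $\|h\|_{\FF^*}=\max_{\|a\|_{\FF}\le1}\ip{a}{h}$ and the radius of the initial level set,
\[
D:=\sup_{\beta:\,L(\beta)\le L(\beta^0)}\ \min\bigl\{\|h\|_{\FF^*}\ :\ Bh=B(\beta^*-\beta)\bigr\}.
\]
If each $\ell(y_i,\cdot)$ has bounded sublevel sets, the vectors $B(\beta^*-\beta)$ above form a bounded subset of $\Range(B)$. Applying a fixed linear right inverse of $B$ on $\Range(B)$ then shows that $D<\infty$.

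\begin{thm}[{\cite[Theorem~4.2]{lu2020}}]\label{thm:convex}
Suppose that $\ell$ is convex and $\sigma$-smooth with bounded sublevel sets, and that $\Delta_0>0$. Run RGBM as in Theorem~\ref{thm:strong}. Then for every $M\ge1$,
\[
\EE[\Delta_M]\le\Bigl(\frac1{\Delta_0}+\frac{M}{2\sigma D^2}\Bigr)^{-1}\le\frac{2\sigma D^2}{M}\ .
\]
\end{thm}

Convexity is implicit in the original statement and is used in its proof. The cases $M=0$ and $\Delta_0=0$ are trivial, and $\Delta_0>0$ forces $D>0$.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:convex}:} By Proposition~\ref{prop:step}(1) the loss never increases. Hence $B(\beta^*-\beta^m)=Bh$ for some $h$ with $\|h\|_{\FF^*}\le D$. Convexity and \eqref{eq:proj} give $\Delta_m\le\ip{c^m}{Bh}\le D\|B^Tc^m\|_{\FF}$. By Propositions~\ref{prop:step}(1) and~\ref{prop:select},
\[
2\sigma\,\EE_m[\Delta_m-\Delta_{m+1}]\ \ge\ \|B^Tc^m\|_{\FF}^2\ \ge\ \Delta_m^2/D^2 .
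\]
Let $\delta_m=\EE[\Delta_m]$. Since $\EE[\Delta_m^2]\ge\delta_m^2$, we get $\delta_m-\delta_{m+1}\ge\delta_m^2/(2\sigma D^2)$. If $\delta_M=0$ we are done. Otherwise $\delta_0\ge\cdots\ge\delta_M>0$, and for $m<M$,
\[
\frac1{\delta_{m+1}}-\frac1{\delta_m}\ \ge\ \frac{\delta_m-\delta_{m+1}}{\delta_m^2}\ \ge\ \frac1{2\sigma D^2}\ .
\]
Summing over $m$ finishes the proof. \qed

\section{Discussion}

The central inequality in both~\cite{lu2020} and~\cite{parnell2020} is
\[
\|\nabla L(\beta^m)\|_{\FF}^2\ \ge\ 2\mu\Theta_{\FF}^2\,\Delta_m ,
\]
each with its own norm $\FF$. Those papers reach it by carrying strong convexity over to the coefficients, which requires the dual description of MCA, and then dualizing again to return to the gradient. Since $\nabla L(\beta^m)=-B^Tc^m$, the inequality is just the definition of MCA followed by~\eqref{eq:square}, and this holds for any norm. The two dualizations can therefore be dropped in both papers. What remains for RGBM is the proof for gradient descent on $\Range(B)$, together with one count of subsets and the inequality $\EE[X^2]\ge(\EE X)^2$.

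Corollary~\ref{cor:best} shows that this last inequality is the only place where the constant in \eqref{eq:rate} is weakened. The optimality asserted there concerns bounds valid for all $M$, and is witnessed by a single step. Over many iterations the vectors $c^m$ may avoid the worst directions, and we do not determine the exact asymptotic rate.

\end{document}
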